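# Regret Lower Bounds for LinIMED and Its Bounded-Memory Extensions in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The LinIMED algorithms of Bian and Tan (2024) have regret $\widetilde O(d\sqrt T)$ in $d$-dimensional linear bandits with horizon $T$, and they store only the statistics of one ridge regression. With $d$ adaptively chosen arms per round, the minimax regret is now known to be $\widetilde\Theta(d^{3/4}\sqrt T)$. We show that closing this gap takes quadratically many additional bits of memory. Consider any rule, possibly randomized, that selects arms using the exact ridge statistics and $M$ further bits updated from its observations. We prove that its worst-case regret is $\Omega\big(d\sqrt{T\log T}\,(1+M\log d/d)^{-1/4}\big)$. Reaching the minimax rate therefore requires $M=\widetilde\Omega(d^2)$. With $K$ arms and $M\le cd$, the optimal regret in this class is $\Theta(\sqrt{\min\{K,d\}\,dT\log T})$. We also determine the worst-case regret of each of the three LinIMED algorithms up to constant factors. Two of the published bounds are tight, and we improve the third.

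## 1 Introduction

In a stochastic linear bandit, a learner is shown a set of arms in each of $T$ rounds. Every arm is described by a vector in $\mathbb R^d$. The learner pulls one arm and observes its inner product with an unknown parameter $\theta^*$, corrupted by noise. Its regret is the reward lost relative to pulling the best arm of every round.

Most practical algorithms summarize the past by a Gram matrix and a ridge estimate. They differ only in how they turn this summary into a choice of arm. This paper studies how much a better choice can gain.

### 1.1 Motivation and Related Work

Bian and Tan (2024) extended the IMED index of Honda and Takemura (2015) to linear bandits with varying arm sets. They proved regret bounds of $O(d\sqrt T\log^{3/2}T)$ for LinIMED-1 and LinIMED-2, and $O(d\sqrt T\log T)$ for LinIMED-3. These algorithms store the same statistics as OFUL (Abbasi-Yadkori et al., 2011), linear Thompson sampling (Agrawal and Goyal, 2013) and the randomized LinMED algorithm (Balagopalan and Jun, 2025). To benefit from a finite number $K$ of arms, Bian and Tan turn to SupLinIMED. Like SupLinUCB (Chu et al., 2011), it keeps about $\log T$ separate regressions, and its $\widetilde O(\sqrt{dT})$ analysis needs arm sets fixed in advance.

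For adaptive arm sets, SquareCB (Foster and Rakhlin, 2020) and its log-determinant version (Foster et al., 2020) give regret $O(\sqrt{\min\{K,d\}\,dT\log T})$. Jin (2026) showed that this can be improved. For $2\le K\le d$ and $T\ge d^2$, the minimax regret is $\Omega(K^{1/4}\sqrt{dT})$ and $O(K^{1/4}\sqrt{dT}\log^{3/4}T)$. His algorithm supplements a ridge regression with exponentially many expert weights.

This leaves two questions. Are the bounds for LinIMED tight? Can the minimax rate be reached by changing the index, randomizing it, or adding a modest amount of state? Negative results are known for particular rules, including versions of Thompson sampling (Hamidi and Bayati, 2020) and LinUCB (Xu, 2026; Ben Yahmed et al., 2026). We know of none that covers arbitrary rules with additional memory. We address both questions, and Table 1 summarizes the answers.

| Algorithm | Upper bound | Lower bound |
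|---|---|---|
| LinIMED-1 (nonnegative means) | $d\sqrt T\log^{3/2}T$ (Bian and Tan) | matching (**Theorem 3**) |
| LinIMED-2 | $d\sqrt T\log T\sqrt{\log(d\log T)}$ (**Theorem 3**) | matching (**Theorem 3**) |
| LinIMED-3 | $d\sqrt T\log T$ (Bian and Tan) | matching (**Theorem 3**) |
| Best using ridge statistics and $M\le cd$ bits | $d\sqrt{T\log T}$ (Foster et al.) | matching (**Theorem 1**) |
| Best using ridge statistics and $M>cd$ bits | $d\sqrt{T\log T}$ (Foster et al.) | $d\sqrt{T\log T}\,\big(\frac{d}{M\log d}\big)^{1/4}$ (**Theorem 1**) |
| Best without restrictions | $d^{3/4}\sqrt T\log^{3/4}T$ (Jin) | $d^{3/4}\sqrt T$ (Jin) |

*Table 1: Worst-case regret, up to constants, for $K=d$ adaptively chosen arms, large $d$ and $T\ge d^3$.*

## 2 Problem Statement

**Notations.** We write $\|x\|_A=\sqrt{x^\top Ax}$, $a\wedge b=\min\{a,b\}$ and $a\vee b=\max\{a,b\}$. The orthogonal projection onto a subspace $F$ is $\Pi_F$. Mutual information is denoted by $\mathsf I$ and entropy by $\mathsf H$. Logarithms are natural.

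**The Stochastic Linear Bandit Model.** In round $t$ the environment presents a nonempty list $\mathcal A_t$ of at most $K$ vectors $x_{t,a}\in\mathbb R^d$. Repeating vectors would make the number exactly $K$. The learner pulls an arm $A_t$, with vector $X_t$, and observes
$$Y_t=\langle\theta^*,X_t\rangle+\eta_t,$$
where $\eta_t\sim\mathcal N(0,1)$ is independent of everything before it. The regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_a\langle\theta^*,x_{t,a}-X_t\rangle .$$

An *instance* consists of $\theta^*$ and a rule for producing the arm sets. As in Jin (2026), the rule may use $\theta^*$, its own randomness and the past arm sets, pulls and rewards. The instance is *oblivious* if the arm sets are fixed in advance. All instances satisfy the following normalization.

**Assumption 1.** We have $\|\theta^*\|\le1$ and $\|x_{t,a}\|\le 1$. The means of any two arms in the same round differ by at most $1$.

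**Ridge algorithms.** The *ridge statistics* are $V_t=I_d+\sum_{s\le t}X_sX_s^\top$ and $W_t=\sum_{s\le t}Y_sX_s$. We write $\hat\theta_t=V_t^{-1}W_t$.

**Definition 1.** An *$M$-bit ridge algorithm* stores $(V_t,W_t)$ exactly, together with a string $m_t\in\{0,1\}^M$ whose initial value is fixed. It acts and updates the string by
$$A_t\sim\pi_t(\,\cdot\mid V_{t-1},W_{t-1},m_{t-1},\mathcal A_t),\qquad m_t=\phi_t(V_{t-1},W_{t-1},m_{t-1},\mathcal A_t,A_t,Y_t).$$
The probability kernels $\pi_t$ and the measurable maps $\phi_t$ are arbitrary and may depend on $d,K,T$.

Arm selection may be randomized, but the string is determined by the observed history. There is no limit on computation.

The case $M=0$ already contains LinIMED-1, 2 and 3, OFUL, linear Thompson sampling and LinMED, with any regularizer and any schedule of confidence widths. The extra bits can hold counters, an adaptively tuned width, stored arms or further estimates of $\theta^*$.

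## 3 Description of the Algorithms and the Hard Instance

### 3.1 The LinIMED Algorithms

We use the parameters analyzed by Bian and Tan (2024), with $R=L=S=\lambda=1$ and $\gamma=t^{-2}$ in their notation. Let
$$\beta_{t-1}=\big(1+\sqrt{3d\log t}\big)^2,\qquad \hat\mu_{t,a}=\langle\hat\theta_{t-1},x_{t,a}\rangle,\qquad w_{t,a}=\sqrt{\beta_{t-1}}\,\|x_{t,a}\|_{V_{t-1}^{-1}} .$$
The *score* of an arm is $\hat\mu_{t,a}$ in LinIMED-1 and LinIMED-2, and $\hat\mu_{t,a}+w_{t,a}$ in LinIMED-3. The *leader* is the arm of largest score, and $\hat\Delta_{t,a}$ is the leader's score minus that of arm $a$. Every other arm has index
$$I_{t,a}=\hat\Delta_{t,a}^2/w_{t,a}^2-\log w_{t,a}^2 .$$
The leader's index is the minimum of $-\log w_{t,a}^2$ and a cap. The caps of the three algorithms are $+\infty$, $\log T$ and $\log(C/\max_a\hat\Delta_{t,a}^2)$ respectively, where $C\ge1$ is a constant. The arm of smallest index is pulled.

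### 3.2 The Hard Instance

Fix an $M$-bit ridge algorithm. Let $\delta=10^{-6}$ and $k=K\wedge\lfloor\delta d\rfloor$. Set $\chi=1$ if $M\le\delta d$, and $\chi=1+M\log d/k$ otherwise. Define
$$n=\Big\lceil\frac{\delta d\log d}{\chi}\Big\rceil,\quad \rho=\Big(\frac{n}{d\log d}\Big)^{1/4},\quad \kappa=\frac{\delta\rho^2}{n},\quad J=\Big\lfloor\frac{\log T}{12\rho^2}\Big\rfloor,\quad \ell=\Big\lfloor\frac{T}{4knJ}\Big\rfloor. \tag{1}$$

The environment runs $J$ phases of $n$ blocks each, as in Algorithm 1. The *record* consists of all arm sets, pulls, rewards, probes, candidates and positions generated so far. It does not include $\theta^*$.

---

**Algorithm 1: The environment**

1. Draw $\theta^*\sim\mathcal N(0,I_d/(4d))$ and set $D=4d$.
2. Repeat the following phase $J$ times.
   - Let $\bar\theta$ be the conditional mean of $\theta^*$ given the record. With a fresh $g\sim\mathcal N(0,I_d)$, form the *probe* $u=\rho\sqrt D(\theta^*-\bar\theta)+\sqrt{1-\rho^2}\,g$.
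   - For blocks $i=1,\dots,n$:
     - **Candidates.** Let $\mathcal T_i$ consist of the vectors $Z_1,\dots,Z_{i-1}$ of this phase and the learner's current string. Let $\nu_i$ be the law of $u$ given $\mathcal T_i$ and the record at the start of the phase. Draw a position $\iota$ uniformly from $\{1,\dots,k\}$ and set $u_\iota=u$. Draw the *decoys* $u_a$, $a\ne\iota$, independently from $\nu_i$.
     - **Arms.** Let $q_a$ be the unit vector along the component of $u_a$ orthogonal to $\bar\theta,u_1,\dots,u_{a-1}$, or $0$ if that component vanishes. Set $x_a=\sqrt{\kappa D/(3\ell)}\,q_a$.
     - **Test.** For $2k\ell$ rounds, offer those $x_a$ that have been pulled fewer than $3\ell$ times in this block. Let $N_a$ be the final number of pulls of $x_a$.
     - **Erasure.** Use an eigendecomposition to write $\kappa DI_d-\sum_aN_ax_ax_a^\top=\sum_{j=1}^df_jf_j^\top$. For each $j$, offer the single arm $f_j/\sqrt{\lceil\kappa D\rceil}$ for $\lceil\kappa D\rceil$ rounds.
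     - Let $Z_i$ be the sum of $Y_tX_t$ over the block.
   - Replace $D$ by $D\big((1-\rho^2)^{-1}+n\kappa\big)$.
3. Offer only the zero vector in the remaining rounds.

---

The conditional laws are defined inductively under the joint law of $\theta^*$ and the interaction. The environment can compute the learner's string from the history.

The $q_a$ are orthogonal and $N_a\le3\ell$, so the matrix in the erasure step has eigenvalues in $[0,\kappa D]$. Every block thus adds exactly $\kappa DI_d$ to the Gram matrix and has a deterministic length. The arm set in a test is never empty, because $2k\ell<3k\ell$.

### 3.3 Relation to the Lower Bound of Jin (2026)

Jin hides a weakly correlated probe among Gaussian decoys and then discloses it, which keeps the posterior Gaussian. We borrow both ideas. In his construction a probe serves for one block, since an unrestricted learner would recognize it a second time.

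Algorithm 1 reuses each probe for $n$ blocks. The erasure step removes the trace of the candidates from $V_t$. The decoys are drawn conditionally on what the learner remembers, so its memory cannot single out the probe. The factor $\sqrt{\log T}$ comes from repeating the construction at geometrically increasing precision, an idea due to Li, Wang and Zhou (2019).

### 3.4 Relation to Other Memory Lower Bounds

A string of $M$ bits carries on average at most $M/k$ bits about each of $k$ independent objects. This standard fact is used in a similar spirit in the hide-and-seek bounds of Shamir (2014).

Quadratic memory bounds are known for accurate linear regression (Sharan et al., 2019). Here exact least squares is provided for free, so the obstruction is different. Peng and Rubinstein (2023) study memory–regret tradeoffs for prediction with expert advice. Adversaries that know the state of a streaming algorithm are studied by Ajtai et al. (2022).

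## 4 Theorem Statements

**Theorem 1.** There are universal constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, $K\ge2$, $T\ge d^3$ and $M\ge0$. For every $M$-bit ridge algorithm there is an instance on which
$$R_T\ge c\,\sqrt{(K\wedge d)\,dT\log T}\;\Big(1+\frac{M\log d}{K\wedge d}\Big)^{-1/4}.$$
If $M\le cd$, the last factor may be omitted.

**Theorem 2** (essentially Foster and Rakhlin, 2020; Foster et al., 2020). There is a $0$-bit ridge algorithm such that, on every instance,
$$R_T\le2\sqrt{\big((K\wedge d)+1\big)\,T\,\big(1+d\log(1+T/d)\big)} .$$

**Theorem 3.** There is a universal $T_0$ such that, for $d\ge2$, $K\ge2$ and $T\ge d^3\vee T_0$, the worst-case regret is

- $\Theta(d\sqrt T\log^{3/2}T)$ for LinIMED-1, over instances with nonnegative means;
- $\Theta\big(d\sqrt T\log T\sqrt{\log(d\log T)}\big)$ for LinIMED-2;
- $\Theta(d\sqrt T\log T)$ for LinIMED-3, for each fixed $C\ge1$.

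All three lower bounds hold on oblivious instances with at most two arms per round and nonnegative means.

Theorems 1 and 2 determine the optimal regret, up to constants, when $M\le cd$. In particular, for $K\ge d$, the most that such an algorithm can gain over LinIMED-3 is a factor of order $\sqrt{\log T}$. Rearranging Theorem 1 gives the cost of any further gain.

**Corollary 1.** In the setting of Theorem 1, an $M$-bit ridge algorithm with worst-case regret at most $\sqrt{(K\wedge d)dT\log T}/G$ has
$$M\ge\big((cG)^4-1\big)\,\frac{K\wedge d}{\log d}.$$
In particular, for $K=d$ and $T\ge d^3$ polynomial in $d$, regret $\widetilde O(d^{3/4}\sqrt T)$ requires $M=\widetilde\Omega(d^2)$.

Thus a minimax-optimal extension of LinIMED must store, up to logarithmic factors, as much as a second $d\times d$ matrix. For $K=d$ and $M\le cd$, Theorem 1 exceeds the lower bound of Jin (2026) by a factor of order $d^{1/4}\sqrt{\log T}$. The improvement remains polynomial for $M\le d^{2-\varepsilon}$, for any fixed $\varepsilon>0$. We have not optimized the constants.

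The sign condition for LinIMED-1 cannot be removed. With $\theta^*=e_1$ and the fixed arms $\{0,-e_1\}$, the optimal arm has index $+\infty$ and the regret is $T$.

## 5 Proof Sketch of Theorem 1

Complete proofs of the three theorems are in Appendices A, B and C. We outline the first, suppressing constants and factors of $\log d$.

At the start of a block, the candidates are exchangeable given the learner's state. The rewards of one block reveal little about the position $\iota$. As long as the learner has less than a small multiple of $d$ nats of information about $u$, the probe is far from the span of the decoys. Arm $\iota$ is then better than the others by about $\ell^{-1/2}$, and the learner misses it in a constant fraction of the test rounds.

Since it does not know $\iota$, the learner must divide its $M$ bits among $k$ candidates. It therefore gains only $O(1+M/k)$ nats about $u$ per block, and one probe lasts for $n\approx d/(1+M/k)$ blocks.

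A phase multiplies the posterior precision of $\theta^*$ by $1+O(\rho^2)$, so there is room for $J\approx\rho^{-2}\log T$ phases. With $\rho^4\approx n/d$ and $\ell\approx T/(knJ)$, the regret is of order
$$T\ell^{-1/2}\approx\sqrt{TknJ}\approx\rho\sqrt{kdT\log T}.$$

## 6 Future Work

We have not shown that the exponent $1/4$ is optimal for intermediate $M$, or that $\widetilde O(d^2)$ additional bits suffice. Our environment is adaptive and computes the learner's string from the history. Theorem 1 therefore does not cover oblivious arm sets, or memory that is updated with private random bits. Both cases deserve study.

## A Proof of the Memory–Regret Lower Bound (Theorem 1)

Throughout this appendix, $d$ exceeds a sufficiently large universal constant and $T\ge d^3$. Then $k\ge2$, and (1) gives
$$\frac\delta\chi\le\rho^4\le2\delta,\qquad \delta\rho^2d\ge1,\qquad \kappa\rho^2d=\frac{\delta}{\log d},\qquad \frac1{24}\le\frac{nJ}{\rho^2d\log d\,\log T}\le\frac1{12}. \tag{2}$$
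We also use the Chernoff bound $\mathbb P(\|g\|^2>4d)\le e^{-d/2}$ for $g\sim\mathcal N(0,I_d)$.

### A.1 Statement of Lemmas

**Lemma 1.** The phases occupy at most $T$ rounds, of which at least $T/4$ are test rounds. If $\|\theta^*\|\le1$, then Assumption 1 holds.

In Lemmas 2 and 3 we fix a phase and condition on the record at its start. Let $\mathcal R_i$ be the record just after the candidates of block $i$ are drawn.

**Lemma 2.** At the start of the phase, $\theta^*\sim\mathcal N(\bar\theta,I_d/D)$. Moreover,
$$\theta^*=\bar\theta+D^{-1/2}\big(\rho u+\sqrt{1-\rho^2}\,\xi\big)$$
with $u,\xi$ independent and standard Gaussian, and the following hold for each block $i$.

1. There are a number $\alpha_i\in[0,\rho\sqrt\kappa]$ and an invertible affine function $y_i$ of $Z_i$, with coefficients determined by $Z_1,\dots,Z_{i-1}$, such that $y_i\sim\mathcal N(\alpha_iu,I_d)$ given $\mathcal R_i$.
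2. Given $(\mathcal R_i,y_i)$, the law of the pulls, rewards and final string of the block depends only on $(\mathcal T_i,u_1,\dots,u_k,y_i)$.
3. Every $\mathcal R_i$-measurable vector $q$ with $\|q\|\le1$ satisfies $\mathbb E\langle q,\xi\rangle^2\le2\delta\rho^2d$.

**Lemma 3.** For every $i\le n$, we have $\mathsf I(u;\mathcal T_i)\le3\delta d$.

**Lemma 4.** Let $\Delta=\sqrt{\delta/(3\ell\log d)}$. In every block,
$$\mathbb E\Big[\mathbb 1\{\|\theta^*\|\le1\}\sum_{t\text{ in the test}}\Delta_t\Big]\ge\frac{2k\ell\,\Delta}{30}.$$

### A.2 Proof of Lemma 1

Each phase multiplies $D$ by $(1-\rho^2)^{-1}+\delta\rho^2\le1+2\rho^2$. Hence $D\le4dT^{1/6}$ at all times.

By (2), $nJ\le d\log^2T$. Thus $4knJ\le T^{2/3}\log^2T\le T$, and so $\ell\ge T/(8knJ)$. The number $2k\ell nJ$ of test rounds therefore lies in $[T/4,T/2]$.

An erasure takes at most $d(1+\kappa D)$ rounds. The sum of $\kappa D$ over all blocks is at most the final value of $D$. All erasures together take at most
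$$d^2\log^2T+4d^2T^{1/6}\le T/2$$
rounds.

Erasure arms have norm at most $1$ and are offered alone. Since $\kappa nJ\le\delta\log T/12$, test arms satisfy
$$\|x_a\|^2\le\frac{\kappa D}{3\ell}\le\frac{8\kappa nJ\,kD}{3T}\le T^{-1/6}\log T\le\frac14 .$$
This verifies Assumption 1. ∎

### A.3 Proof of Lemma 2

Fix the learner's state at the start of a block, and fix the arms $x_1,\dots,x_k$. The rules by which both players act during the block do not involve $\theta^*$. The law of the block's history under a parameter $\theta$, relative to its law under the parameter $0$, therefore has density
$$\exp\Big(\sum_t\big(Y_t\langle\theta,X_t\rangle-\tfrac12\langle\theta,X_t\rangle^2\big)\Big)=\exp\Big(\langle\theta,Z_i\rangle-\tfrac12\kappa D\|\theta\|^2\Big). \tag{3}$$

The density integrates to one for every $\theta$, so $Z_i\sim\mathcal N(0,\kappa DI_d)$ under $0$. It follows that $Z_i\sim\mathcal N(\kappa D\theta,\kappa DI_d)$ under $\theta$.

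The density depends on the history only through $Z_i$, so the law of the history given $Z_i$ does not depend on $\theta$. The learner's initial state is determined by $\mathcal T_i$, and the arms are determined by $u_1,\dots,u_k$. This proves part 2.

We prove the other claims by induction on the phase. The claim $\theta^*\sim\mathcal N(\bar\theta,I_d/D)$ holds for the first phase. Assume it for the current one, and put
$$\xi=\sqrt{(1-\rho^2)D}\,(\theta^*-\bar\theta)-\rho g .$$
Then $(u,\xi)$ is an orthogonal transformation of a standard Gaussian vector, and the stated representation holds.

Decoys and positions are drawn from kernels of the existing record. By (3), the law of $\xi$ given $\mathcal R_i$ is therefore its posterior given $u$ and the observations
$$z_j:=\frac{Z_j-\kappa D\bar\theta}{\sqrt{\kappa D}}=\rho\sqrt\kappa\,u+\sqrt{\omega}\,\xi+\zeta_j,\qquad j<i .$$
Here $\omega=\kappa(1-\rho^2)$ and the $\zeta_j$ are independent standard Gaussian vectors. Writing $\tau_i=1+(i-1)\omega$, this posterior is $\mathcal N(\bar\xi_i,I_d/\tau_i)$, where
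$$\bar\xi_i=\frac{\sqrt\omega}{\tau_i}\sum_{j<i}\big(z_j-\rho\sqrt\kappa\,u\big).$$

Given $\mathcal R_i$, the vector $z_i$ is thus Gaussian with mean $(\rho\sqrt\kappa\,u+\omega\sum_{j<i}z_j)/\tau_i$ and covariance $(1+\omega/\tau_i)I_d$. Part 1 follows with
$$y_i=\frac{z_i-(\omega/\tau_i)\sum_{j<i}z_j}{\sqrt{1+\omega/\tau_i}},\qquad \alpha_i=\frac{\rho\sqrt\kappa}{\tau_i\sqrt{1+\omega/\tau_i}} .$$

Next, $\mathbb E\|\bar\xi_i\|^2=d(1-1/\tau_i)\le dn\kappa=\delta\rho^2d$. Hence $\mathbb E\langle q,\xi\rangle^2\le1+\delta\rho^2d$, and (2) gives part 3.

Finally, conditioning on $u$ raises the precision of $\theta^*$ to $D/(1-\rho^2)$, and each block adds $\kappa D$ by (3). This is the update of $D$ in Algorithm 1, which completes the induction. ∎

### A.4 Proof of Lemma 3

Fix a block, drop the subscript $i$, and let $m'$ be the string at the end of the block. Given $\mathcal T$, both the probe and the decoys have law $\nu$. By Lemma 2, the true law $P$ of the block can therefore be generated as follows.

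1. Draw $\mathcal T$, then draw $u_1,\dots,u_k$ independently from $\nu$.
2. Draw an independent uniform position $\iota$ and set $u=u_\iota$.
3. Draw $y\sim\mathcal N(\alpha u,I_d)$.
4. Draw the block's history and $m'$ from a kernel of $(\mathcal T,u_1,\dots,u_k,y)$.

Let $Q$ be the same law with step 3 replaced by an independent $y\sim\mathcal N(0,I_d)$. Then
$$\Lambda:=\frac{dP}{dQ}=\exp\Big(\alpha\langle u,y\rangle-\frac{\alpha^2\|u\|^2}2\Big),\qquad \mathrm{KL}(P\|Q)=\frac{\alpha^2d}{2}\le\frac{\delta}{2\log d}. \tag{4}$$

We use the following standard fact. A conditional mutual information $\mathsf I(U;V\mid Z)$ is at most the expected divergence from the law of $V$ given $(U,Z)$ to any reference law depending only on $Z$. With the reference law $\mathcal N(0,I_d)$, it gives
$$\mathsf I_P(u;y\mid\mathcal T)\le\frac{\delta}{2\log d}. \tag{5}$$

**Case 1: $M\le\delta d$.** The same argument bounds $\mathsf I(u;Z_j\mid Z_1,\dots,Z_{j-1})$ by $\delta/(2\log d)$ for each $j$. Since $\mathcal T_i$ contains only the current string,
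$$\mathsf I(u;\mathcal T_i)\le\frac{(n-1)\delta}{2\log d}+M\log2\le3\delta d .$$

**Case 2: $M>\delta d$.** We bound the information added by $m'$. Since $\Lambda$ is a function of $(u,y)$, the law of $m'$ given $(\mathcal T,y,\iota,u)$ is the same under $P$ and $Q$. Let $\psi\ge0$ be the divergence from this law to $Q(m'\in\cdot\mid\mathcal T,y)$.

Under $Q$, the candidates are independent given $(\mathcal T,y)$. Also $\iota$ is independent of $(\mathcal T,y,u_1,\dots,u_k,m')$. Therefore
$$\mathbb E_Q\psi=\frac1k\sum_{a=1}^k\mathsf I_Q(u_a;m'\mid\mathcal T,y)\le\frac1k\,\mathsf I_Q(u_1,\dots,u_k;m'\mid\mathcal T,y)\le\frac{M\log2}{k}. \tag{6}$$

To transfer this bound to $P$, let $B=\mathbb 1\{\Lambda>e\}$ and $p=P(B=1)$. Under $P$ and given $u$, the variable $\log\Lambda$ is Gaussian with mean $\alpha^2\|u\|^2/2$ and variance $\alpha^2\|u\|^2$. If $\|u\|^2\le4d$, the mean is at most $1/2$ and the variance is at most $4\delta/\log d$. Since $u$ is marginally standard Gaussian,
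$$p\le e^{-d/2}+\exp\Big(-\frac{\log d}{32\delta}\Big)\le\frac2{d^2}.$$
In particular, $\mathsf H(B)\le1/(2\log d)$ and $p\le1/k$.

Now condition on $B$. Take the reference law $Q(m'\in\cdot\mid\mathcal T,y)$ when $B=0$, and the uniform law on $\{0,1\}^M$ when $B=1$. This gives
$$\begin{aligned}\mathsf I_P(u;m'\mid\mathcal T,y)&\le\mathsf H(B)+\mathsf I_P(\iota,u;m'\mid\mathcal T,y,B)\\&\le\mathsf H(B)+\mathbb E_P[(1-B)\psi]+pM\log2\\&\le\mathsf H(B)+e\,\mathbb E_Q\psi+pM\log2\\&\le\frac1{2\log d}+\frac{3M}{k},\end{aligned} \tag{7}$$
where the last step uses (6).

The next summary $\mathcal T_{i+1}$ is a function of $(\mathcal T_i,y_i,m')$. By the chain rule, (5) and (7),
$$\mathsf I(u;\mathcal T_{i+1})\le\mathsf I(u;\mathcal T_i)+\frac{3\chi}{\log d}.$$
The lemma follows because $\mathsf I(u;\mathcal T_1)=0$ and $n-1\le\delta d\log d/\chi$. ∎

### A.5 Proof of Lemma 4

Until the last step, we condition on the record at the start of the phase.

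**Arm $\iota$ stays available with constant probability.** The counts sum to $2k\ell$, so at most $2k/3$ of them equal $3\ell$. Under $Q$, the position $\iota$ is uniform and independent of the counts. By (4) and Pinsker's inequality,
$$P(N_\iota<3\ell)\ge\frac13-\sqrt{\frac{\delta}{4\log d}}\ge\frac14. \tag{8}$$

**Arm $\iota$ has mean close to $\Delta$, and the others have mean close to $0$.** Let $F$ be the span of $\bar\theta$ and the decoys. It has dimension at most $k$ and is conditionally independent of $u$ given $\mathcal T_i$. Lemma 3 thus gives $\mathsf I(u;F)\le3\delta d$.

If $u$ and $F$ were independent, we would have $\mathbb E\exp(\|\Pi_Fu\|^2/4)\le2^{k/2}$. The Donsker–Varadhan inequality therefore yields
$$\mathbb E\|\Pi_Fu\|^2\le4\,\mathsf I(u;F)+2k\log2\le14\delta d. \tag{9}$$

By the construction of the $q_a$:

- if $a<\iota$, then $q_a\in F$, so $|\langle q_a,u\rangle|\le\|\Pi_Fu\|$;
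- if $a>\iota$, then $\langle q_a,u\rangle=0$;
- $\langle q_\iota,u\rangle$ is the distance from $u$ to a subspace of $F$, so it lies between $\|u\|-\|\Pi_Fu\|$ and $\|u\|$.

We have $q_a\perp\bar\theta$, and $\Delta=\rho\sqrt{\kappa d/(3\ell)}$ by (2). The representation in Lemma 2 now gives
$$\langle\theta^*,x_a\rangle=\Delta\big(\mathbb 1\{a=\iota\}+\varepsilon_a\big),\qquad |\varepsilon_a|\le\frac{\big|\|u\|-\sqrt d\big|+\|\Pi_Fu\|}{\sqrt d}+\frac{|\langle q_a,\xi\rangle|}{\rho\sqrt d}.$$
Note that $\mathbb E(\|u\|-\sqrt d)^2\le\mathbb E(\|u\|^2-d)^2/d=2$. By (9) and part 3 of Lemma 2, for each fixed $a$ and also for $a=\iota$,
$$\mathbb E|\varepsilon_a|\le\sqrt{2/d}+\sqrt{14\delta}+\sqrt{2\delta}\le6\sqrt\delta. \tag{10}$$

**The regret of the test.** Write $L=2k\ell$. If $N_\iota<3\ell$, then arm $\iota$ is offered throughout the test, and $L-N_\iota\ge L/4$ because $k\ge2$. On this event the regret of the test is at least
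$$\sum_aN_a\langle\theta^*,x_\iota-x_a\rangle\ge\Delta\Big(\frac L4-L|\varepsilon_\iota|-3\ell\sum_a|\varepsilon_a|\Big).$$
The regret is always nonnegative.

We now average over the record at the start of the phase. Since $\mathbb P(\|\theta^*\|>1)\le e^{-d/2}$, the bounds (8) and (10) show that the expectation in the lemma is at least
$$L\Delta\Big(\frac14\Big(\frac14-e^{-d/2}\Big)-15\sqrt\delta\Big)\ge\frac{L\Delta}{30}.\qquad∎$$

### A.6 Proof of Theorem 1

Sum Lemma 4 over all blocks and apply Lemma 1. This gives
$$\mathbb E\Big[\mathbb 1\{\|\theta^*\|\le1\}\sum_{t=1}^T\Delta_t\Big]\ge\frac{T\Delta}{120}.$$
Hence there is a fixed $\theta^*$ in the unit ball for which steps 2 and 3 of Algorithm 1 define an instance with $R_T\ge T\Delta/120$.

Since $3\ell\le T/(knJ)$, the relations (2) give
$$\Delta^2\ge\frac{\delta knJ}{T\log d}\ge\frac{\delta\rho^2kd\log T}{24\,T}.$$
Using $\rho\ge(\delta/\chi)^{1/4}$, we conclude that
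$$R_T\ge\frac{\delta^{3/4}}{600}\,\chi^{-1/4}\sqrt{kdT\log T}.$$
Both claims follow from $k\ge\delta(K\wedge d)/2$ and the definition of $\chi$. ∎

## B Proof of the Matching Upper Bound (Theorem 2)

We include this known argument to verify that it needs only the ridge statistics.

Let $r\le K\wedge d$ be the dimension of the span of the current arms. If $r=0$, the round has no regret. Otherwise regard $H(p)=\sum_ap_ax_{t,a}x_{t,a}^\top$ as an operator on that span. For a parameter $\gamma>0$, sample from the distribution $p$ that maximizes
$$\sum_ap_a\hat\mu_{t,a}+\gamma^{-1}\log\det H(p).$$
This is the log-determinant rule of Foster et al. (2020). Write $H=H(p)$. First-order optimality gives, for every arm $a$,
$$\hat\mu_{t,a}+\gamma^{-1}\|x_{t,a}\|_{H^{-1}}^2\le\sum_bp_b\hat\mu_{t,b}+r/\gamma .$$

Let $x^*$ be an optimal arm and let $E_t=\|\hat\theta_{t-1}-\theta^*\|_H$. By Cauchy–Schwarz, the conditional expected regret of the round is at most
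$$\frac r\gamma-\frac{\|x^*\|_{H^{-1}}^2}{\gamma}+\|x^*\|_{H^{-1}}E_t+E_t\le\frac{r+1}\gamma+\frac\gamma2E_t^2. \tag{11}$$

Put $h_t=\langle\hat\theta_{t-1}-\theta^*,X_t\rangle$, so that $\mathbb Eh_t^2=\mathbb EE_t^2$. Put also $s_t=\|X_t\|_{V_{t-1}^{-1}}^2\le1$ and $\Phi_t=\|\hat\theta_t-\theta^*\|_{V_t}^2$. The Sherman–Morrison formula gives
$$\Phi_t=\Phi_{t-1}+\frac{-h_t^2+2h_t\eta_t+s_t\eta_t^2}{1+s_t}.$$
We have $\Phi_0\le1$ and $\sum_ts_t/(1+s_t)\le\log\det V_T\le d\log(1+T/d)$. Hence
$$\sum_t\mathbb Eh_t^2\le2\big(1+d\log(1+T/d)\big).$$
Summing (11) and optimizing $\gamma$ proves the theorem. ∎

## C Proof of the Exact Rates for LinIMED (Theorem 3)

### C.1 Lower Bounds

All estimates below hold uniformly in $2\le d\le T^{1/3}$ once $T$ is large. Let
$$N=\Big\lfloor\frac{T}{2(d-1)}\Big\rfloor,\qquad q=\frac{\log N}{2N},\qquad b=\sqrt{dq\log T}=\Theta\Big(\frac{d\log T}{\sqrt T}\Big).$$
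Choose the gap $\Delta$ as follows.

- For LinIMED-1, let $\Gamma=\frac12\log T$ and $\Delta=b\sqrt\Gamma/2$.
- For LinIMED-2, let $\Gamma=\frac12\log(Tb^2)=\Theta(\log(d\log T))$ and $\Delta=b\sqrt\Gamma/2$.
- For LinIMED-3, let $\Delta=b/20$.

Then $5\le\Gamma\le\frac12\log T$ and $\Delta\le1$.

Take $\theta^*=e_d$, and offer only $e_d$ in the first $\lceil T/2\rceil$ rounds. Then, for each $i<d$ and $s=1,\dots,N$, offer the *safe* arm $\Delta e_d$ and the *risky* arm $\sqrt{q(1+q)^{s-1}}\,e_i$. Offer only $e_d$ in any remaining rounds. The risky arms have mean $0$ and squared norm at most $q\sqrt N\le1$. Their geometric growth follows Li, Wang and Zhou (2019).

Consider the run in which the risky arm is always pulled. Before step $s$ in coordinate $i$, the corresponding diagonal entry of $V$ is $(1+q)^{s-1}$. The risky arm's width $w$ and the safe arm's width $w'$ therefore satisfy
$$w^2=\beta_{t-1}q,\qquad w'^2=\frac{\beta_{t-1}\Delta^2}{1+\lceil T/2\rceil}.$$
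Since $t>T/2$, it follows that
$$w\ge1.7\,b,\qquad w'\le\Delta,\qquad \frac{w^2}{w'^2}\ge\frac{qT}{2\Delta^2}\ge\sqrt T. \tag{12}$$

In this run each risky estimate is a centered Gaussian of variance at most $q$. By a union bound, with probability at least $1/2$ both of the following hold:

- every risky estimate has absolute value at most $2\sqrt{q\log T}\le1.5\,b$;
- the safe estimate is at most $2\Delta$.

We show by induction on the round that, on this event, the algorithm follows the run.

**The risky arm is the leader.** Its index is at most $-\log w^2$. By (12) this is smaller than $-\log w'^2$, which is at most the safe arm's index. So the risky arm is pulled. For LinIMED-3 this case always applies, since the risky score is at least $0.2\,b$ and the safe score is at most $3\Delta=0.15\,b$.

**The safe arm is the leader, in LinIMED-1 or LinIMED-2.** The estimated gap is at most $b\sqrt\Gamma+1.5\,b<w\sqrt\Gamma$. The risky index is thus less than $\Gamma-\log w^2$. This is at most $-\log w'^2$ by (12). For LinIMED-2 it is also at most $\log T$, because $\Gamma\le\log(Tw^2)$. Again the risky arm is pulled.

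Therefore $R_T\ge(d-1)N\Delta/2\ge T\Delta/8$, which gives all three lower bounds. ∎

### C.2 Upper Bounds

The bounds for LinIMED-1 and LinIMED-3 are due to Bian and Tan (2024). The argument below recovers them and gives the sharper bound for LinIMED-2.

By Theorem 2 of Abbasi-Yadkori et al. (2011), $\|\hat\theta_{t-1}-\theta^*\|_{V_{t-1}}^2\le\beta_{t-1}$ with probability at least $1-t^{-2}$. Rounds in which this fails contribute at most $\pi^2/6$ to $R_T$. Consider a round in which it holds, so that every estimate is within $w_{t,a}$ of its mean.

Let $w=w_{t,A_t}$ and $\sigma_t=w\vee T^{-1/2}$. With $s_t$ as in Appendix B, we have $\sum_ts_t\le2\log\det V_T$. Hence
$$\sum_{t=1}^T\sigma_t^2\le U:=1+2\beta_{T-1}d\log(1+T/d)=O(d^2\log^2T). \tag{13}$$

**LinIMED-1 and LinIMED-2.** Let $a^*$ be an optimal arm, let $\mu^*$ be its mean, and put $h=\mu^*-\max_a\hat\mu_{t,a}$. If $h>0$, then $w_{t,a^*}\ge h+\hat\Delta_{t,a^*}$, and so
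$$-\log\sigma_t^2\le I_{t,A_t}\le I_{t,a^*}\le1-\log h^2 .$$
Thus $h\le2\sigma_t$ in all cases, and
$$\Delta_t\le h+\hat\Delta_{t,A_t}+w\le3\sigma_t+\hat\Delta_{t,A_t}.$$

Set $j=2$ for LinIMED-1 and $j=1$ for LinIMED-2. We claim that the leader's index is at most $j\log T$ whenever $\Delta_t>4\sigma_t$. For LinIMED-2 this is the cap.

For LinIMED-1, nonnegativity gives $\mu^*\ge\Delta_t$, so the leader's estimate $\mu^*-h$ exceeds $2T^{-1/2}$. Let the leader have vector $x$ and width $\hat w$. Since $V_{t-1}\preceq TI_d$ and $\beta_{t-1}\ge1$, its estimate is at most $\|x\|+\hat w\le2\sqrt T\hat w$. Hence $\hat w\ge1/T$, which proves the claim.

If $\Delta_t>4\sigma_t$ and $A_t$ is not the leader, comparing the two indices gives $\hat\Delta_{t,A_t}^2\le w^2\log(T^jw^2)$. In every case, therefore,
$$\Delta_t\le4\sqrt{\sigma_t^2\log(eT^j\sigma_t^2)} .$$
The function $x\mapsto\sqrt{x\log(eT^jx)}$ is increasing on $[1/T,\infty)$. It is also concave there, being the geometric mean of two nonnegative concave functions. Jensen's inequality and (13) give
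$$R_T\le4\sqrt{TU\log(eT^{j-1}U)}+\pi^2/6,$$
which is the claimed bound for both algorithms.

**LinIMED-3.** The leader's score is at least $\mu^*$, so $\Delta_t\le\hat\Delta_{t,A_t}+2w$. If $\hat\Delta_{t,A_t}>0$, put $x=\hat\Delta_{t,A_t}^2/w^2$. The cap on the leader's index gives $x\le\log(C/x)$, so $x\le C$. Hence $\Delta_t\le(2+\sqrt C)\sigma_t$. By Cauchy–Schwarz and (13),
$$R_T\le(2+\sqrt C)\sqrt{TU}+\pi^2/6 .\qquad∎$$
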